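# A short proof of corrected risk bounds for wavelet-based robust estimation in sparse additive models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Amato, Antoniadis, De Feis and Gijbels (2022) state that their robust wavelet estimator recovers additive components in $\mathcal B^t_{\kappa,\omega}$ with mean squared error $O\{(\log n/n)^{2t/(2t+1)}\}$. Their proof imports a consistency theorem and an oracle theorem. We replace both by one elementary inequality, working in their asymptotic regime and on the event where their curvature and tuning conditions hold. The rate follows when $\kappa\ge2$, the truncation index $K$ has the prescribed order or exceeds it by at most a factor $\log n$, and the penalty is either of SCAD or MCP type or small enough. For the thresholded estimator with SCAD or MCP type penalties we also treat $\kappa<2$ and larger $K$. This requires a truncation error within the rate, a small value of $K^2\log n/n$, their signal strength condition, and some regularity of the loss, design and tuning. Examples with a uniform design show that the printed conditions on $K$ and on the penalty do not suffice.

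**Keywords** Additive regression · M-estimation · Nonconvex penalties · Stationary points · Wavelet thresholding

**Mathematics Subject Classification** Primary 62G08; Secondary 62G35 · 62J07

## 1 Introduction

Additive models reduce a multivariate regression problem to the estimation of univariate functions. Wavelets accommodate components of uneven regularity, and a loss with bounded derivative limits the effect of outlying responses. Amato et al. (2022), hereafter AADG, combine these tools with a group penalty and a thresholding step. This paper gives a direct proof of the convergence rate of their procedure.

Specifically, let $\mathbf X_1,\dots,\mathbf X_n$ be i.i.d. in $[0,1]^p$, and let the errors $\varepsilon_i$ be i.i.d. and independent of them. As in AADG, we drop the intercept and write

$$\mathbf Y=\sum_{j\in S}\mathbf f_j^o+\boldsymbol\varepsilon, \tag{1}$$

where $\mathbf f_j^o$ is the vector $(f_j(X_i^j))_{i\le n}$ minus its average. The set $S$ and the nonconstant functions $f_j$, $j\in S$, are fixed, while $p$ may grow. Put

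$$K_0=(n/\log n)^{1/(2t+1)},\qquad \rho_n=K_0^{-2t}=K_0\log n/n,\qquad t'=t-(1/\kappa-1/2)_+ . \tag{2}$$

The main result of AADG, their Theorem 4, asserts that each active component is estimated with risk $O(\rho_n)$ when $K\ge cK_0$ wavelets are used.

That statement needs interpretation. Its curvature and tuning hypotheses depend on the sample, so we compute the risk on the event where they hold. We adopt the asymptotic regime described after Theorem 1 of AADG. We also use the standard conditions $t'>0$ and wavelet regularity greater than $t$, where the printed ones appear to be misprints.

It also needs correction, and we do not claim it as printed. Section 4 shows the following.

- If $\kappa<2$, taking $K\asymp K_0$ is not enough.
- Without thresholding, $K$ must be $O(K_0\log n)$.
- A penalty such as the group Lasso needs an upper bound on its level.

The proof in AADG itself takes $K\asymp K_0$ and a penalty of SCAD or MCP type. AADG define the fitted component from the unthresholded coefficients but argue with the thresholded ones, so we treat both. Theorem 2 below is their result for the first estimator, with the three restrictions just indicated. Theorem 3 transfers it to the second. Theorem 4 is an additional argument showing that thresholding permits larger $K$, and hence $\kappa<2$ when $t'>2t/(2t+1)$.

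The original proof relies on a cone argument (Loh and Wainwright 2015; Loh 2017) and on the identification of the estimator with an oracle estimator. The latter comes from a primal-dual witness construction (Loh and Wainwright 2017; Loh 2017). Luo and Gao (2019) give the grouped version and the two-stage procedure. In the form used by AADG, the oracle theorem requires $s^2\log s=O(\log(Kp))$ with $s=|S|K$, which excludes polynomial growth of $p$. For a related problem, Takbiri (2026) has a shorter argument, but it still passes through a cone condition and support recovery, under a restriction on the sparsity.

Our proof of Theorem 2 needs no cone, oracle estimator or support recovery. We test stationarity in a single direction and observe that every inactive group contributes a term of favourable sign. The principle that only the active part of the score matters for strong signals is known from Zhang and Zhang (2012), Wang et al. (2014) and Feng and Zhang (2019). Testing stationarity against the true vector, and absorbing the curvature tolerance through the $\ell_1$ constraint, are devices of Loh and Wainwright (2015).

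Section 2 describes the estimators and assumptions. Section 3 contains the results and proofs, Sect. 4 the examples, and Sect. 5 some closing comments.

## 2 Robust M-type group estimation in sparse additive models

We write $\|v\|_n^2=\|v\|_2^2/n$ for $v\in\mathbb R^n$, and $x\lesssim y$ when $x\le Cy$ with $C$ independent of $n$ and of the tuning parameters. All statements are for $n$ large enough.

Let $W_1,W_2,\dots$ be a compactly supported orthonormal wavelet basis on $[0,1]$, periodic or boundary adapted, listed from coarse to fine. The constant function is omitted, since centering removes it. Let $\mathbf W_j$ be the matrix $(W_m(X_i^j))_{i\le n,\,m\le K}$ with centered columns, and let $\mathbf W=[\mathbf W_1\cdots\mathbf W_p]$.

A vector $\gamma\in\mathbb R^{Kp}$ has blocks $\gamma_j\in\mathbb R^K$, and a subscript $S$ selects the active blocks. The block $\gamma_j^*$ consists of the first $K$ wavelet coefficients of $f_j$, and is zero for $j\notin S$. Thus

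$$\mathbf Y=\mathbf W\gamma^*+\mathbf a+\boldsymbol\varepsilon,\qquad \mathbf a=\sum_{j\in S}(\mathbf f_j^o-\mathbf W_j\gamma_j^*).$$

Set $k=|S|$, $s=kK$ and $\Lambda=\lambda\sqrt K$. Given a loss $\ell$ and a penalty $P=p_\Lambda$, the first stage considers

$$\min_{\|\gamma\|_1\le R}\Big\{\mathcal L_n(\gamma)+\sum_{j=1}^pP(\|\gamma_j\|_2)\Big\},\qquad \mathcal L_n(\gamma)=\frac1n\sum_{i=1}^n\ell\big(Y_i-(\mathbf W\gamma)_i\big). \tag{3}$$

A feasible $\hat\gamma$ is *stationary* if the one-sided derivative of the objective towards every feasible point is nonnegative. This includes the stationary points of AADG. The second stage returns $\Theta(\hat\gamma)$, obtained by setting to zero the coordinates of modulus less than $\nu$.

**Assumption 1** (Loss and amenable penalty) The derivative $\ell'$ is bounded by $B$ and is $B$-Lipschitz. The penalty is differentiable on $[0,\infty)$, from the right at $0$, and for a constant $\mu>0$,

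$$0\le P'(x)\le\Lambda,\qquad P'(x)+\mu x\ge\Lambda\qquad(x\ge0). \tag{4}$$

The Tukey and Welsh losses qualify. So does every $\mu$-amenable penalty of AADG: for these, $P$ is nondecreasing, $P(x)/x$ is nonincreasing with limit $\Lambda$ at $0$, and $P(x)+\mu x^2/2$ is convex. We call $P$ *flat* if $P'(x)=0$ for $x\ge\xi\Lambda$, with $\xi$ constant. SCAD and MCP are flat.

**Assumption 2** (Local RSC condition and tuning) We have $K\to\infty$, $s\log(Kp)=o(n)$, $\Lambda\to0$ and $\|\gamma^*\|_1\le R$. Fix $\alpha>3\mu/4$ and $\tau>0$, and put $\tau_n=\tau\log(Kp)/n$ and $g=\nabla\mathcal L_n(\gamma^*)$. We denote by $\mathcal A$ the event on which

$$\langle\nabla\mathcal L_n(\gamma^*+v)-g,v\rangle\ge\alpha\|v\|_2^2-\tau_n\|v\|_1^2\quad\text{whenever }\|v\|_2\le r, \tag{5}$$

$$\lambda\ge\max\{4\|g\|_\infty,\ 8R\tau_n\}, \tag{6}$$

and $\hat\gamma$ is a stationary point of (3) with $\|\hat\gamma-\gamma^*\|_2\le r$.

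The restricted strong convexity (RSC) condition (5) and the bound (6) are the hypotheses of Theorem 1 of AADG. Their choice $\lambda\asymp\sqrt{\log(Kp)/n}$ gives $\Lambda\to0$. The radii $r$ and $R$ may depend on $n$.

**Assumption 3** (Components and design) For $j\in S$, the covariate $X^j$ has a fixed bounded density, and $f_j$ lies in the Besov space $\mathcal B^t_{\kappa,\omega}$ associated with the basis. We have $t'>0$, and the wavelets have regularity greater than $t$.

We use two standard wavelet facts (see Härdle et al. 1998; Donoho and Johnstone 1998). First, $W_1,\dots,W_K$ lie in the span of $O(K)$ orthonormal scaling functions $\phi_h$ with $\|\phi_h\|_\infty^2\lesssim K$, of which a bounded number are nonzero at any point. Second, with $\kappa_0=\min(\kappa,2)$, the wavelet coefficients $\beta_{jm}$ of $f_j$ satisfy

$$\Big(\sum_{m>N}\beta_{jm}^2\Big)^{1/2}\le\Big(\sum_{m>N}|\beta_{jm}|^{\kappa_0}\Big)^{1/\kappa_0}\lesssim N^{-t'}\qquad(N\ge1). \tag{7}$$

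For an estimator $\tilde\gamma$ and $j\in S$, the risk is

$$\mathcal R_j(\tilde\gamma)=\mathbb E\big[\mathbf 1_{\mathcal A}\,\|\mathbf f_j^o-\mathbf W_j\tilde\gamma_j\|_n^2\big].$$

If the hypotheses defining $\mathcal A$ are imposed almost surely, this is the expectation in Theorem 4 of AADG.

## 3 Main statistical results

Write $\Delta=\hat\gamma-\gamma^*$ and $d_j=\|\Delta_j\|_2$. We begin with the deterministic inequality on which everything rests.

**Theorem 1** *Suppose Assumptions 1–3 hold. Let $z^2=\sum_{j\in S}P'(\|\hat\gamma_j\|_2)^2$, $z\ge0$, and $G=\|g_S\|_2+z$. On $\mathcal A$,*

$$\|\Delta_S\|_2\le\frac{2G}{\alpha},\qquad \sum_{j=1}^pd_j\lesssim G\le\frac54\sqrt k\,\Lambda .$$

*If $P$ is flat, then $z=0$.*

*Proof* Stationarity in the direction $-\Delta$ gives

$$\langle\nabla\mathcal L_n(\hat\gamma),\Delta\rangle+\sum_{j\notin S}P'(d_j)d_j\le z\|\Delta_S\|_2 .$$

Combining this with (5) and $\|g\|_\infty\le\lambda/4$, we get

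$$\alpha\|\Delta_S\|_2^2+\sum_{j\notin S}\{\alpha d_j+P'(d_j)\}d_j\le G\|\Delta_S\|_2+\frac\lambda4\|\Delta_{S^c}\|_1+\tau_n\|\Delta\|_1^2 .$$

Since $\|\Delta\|_1\le2R$, $4R\tau_n\le\lambda/2$ and $s\tau_n\le\alpha/2$,

$$\tau_n\|\Delta\|_1^2\le\tau_n\|\Delta_S\|_1^2+2\tau_n\|\Delta\|_1\|\Delta_{S^c}\|_1\le\frac\alpha2\|\Delta_S\|_2^2+\frac\lambda2\|\Delta_{S^c}\|_1 .$$

Let $\theta=\min(1,\alpha/\mu)>3/4$. By (4), $\alpha d_j+P'(d_j)\ge\theta\Lambda$. Also $\lambda\|\Delta_j\|_1\le\Lambda d_j$. Therefore

$$\frac\alpha2\|\Delta_S\|_2^2+\Big(\theta-\frac34\Big)\Lambda\sum_{j\notin S}d_j\le G\|\Delta_S\|_2 . \tag{8}$$

This gives the first bound. By (4) and (6), $G\le\frac54\sqrt k\Lambda$, so (8) also gives $\sum_{j\notin S}d_j\lesssim\|\Delta_S\|_2$ and hence the second bound.

For $j\in S$, the norm $\|\gamma_j^*\|_2$ stays away from zero, while $d_j\lesssim\Lambda\to0$. Thus $\|\hat\gamma_j\|_2>\xi\Lambda$, and $z=0$ for a flat penalty. □

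To pass from coefficients to functions, we use the following form of Chernoff's bound. For independent $Z_i\in[0,1]$, the inequality $e^y\le1+2y$ on $[0,1]$ and Markov's inequality yield

$$\mathbb P\Big(\sum Z_i\ge2\sum\mathbb EZ_i+x\Big)\le e^{-x}. \tag{9}$$

**Lemma 1** *We always have $\|\mathbf W_jv\|_\infty^2\lesssim K\|v\|_2^2$. If $X^j$ has a bounded density, there is a constant $D$, depending only on that bound and the basis, such that the event*

$$\mathcal D_j=\{\|\mathbf W_jv\|_n^2\le D\|v\|_2^2\text{ for all }v\}$$

*fails with probability $O(Ke^{-n/K})$.*

*Proof* Write $\sum_mv_mW_m=\sum_hc_h\phi_h$, so that $\|c\|_2=\|v\|_2$. By bounded overlap, the square of this function is at most a constant times $\sum_hc_h^2\phi_h^2$. Centering at most doubles the supremum norm, which proves the first claim.

Centering does not increase $\|\cdot\|_n$, so it remains to bound $\max_hn^{-1}\sum_i\phi_h^2(X_i^j)$ by a constant. The variables $\phi_h^2(X_i^j)$ have bounded means and lie in $[0,CK]$. Divide them by $CK$, apply (9) with $x=n/K$, and take a union bound over $h$. □

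Assumption 2 implies $K\log(np)=o(n)$. Hence $\mathcal D=\bigcap_{j\in S}\mathcal D_j$ fails with probability $O(n^{-2})$. We can now prove the corrected form of the main theorem of AADG.

**Theorem 2** *Under Assumptions 1–3, for $j\in S$,*

$$\mathcal R_j(\hat\gamma)\lesssim K/n+K^{-2t'}+\Lambda^2, \tag{10}$$

*and the last term can be omitted if $P$ is flat. In particular,*

$$\mathcal R_j(\hat\gamma)=O\big\{(\log n/n)^{2t/(2t+1)}\big\}$$

*if $\kappa\ge2$, $K_0\lesssim K\lesssim K_0\log n$, and either $P$ is flat or $\Lambda^2\lesssim\rho_n$.*

*Proof* By (7) and the density bound, $\mathbb E\|\mathbf f_j^o-\mathbf W_j\gamma_j^*\|_n^2$ and $\mathbb E\|\mathbf a\|_n^2$ are $O(K^{-2t'})$.

We have $g=-\mathbf W^T\ell'(\boldsymbol\varepsilon+\mathbf a)/n$, with $\ell'$ applied coordinatewise. Put $\bar a_i=\min(|a_i|,1)$. As $\ell'$ is bounded and Lipschitz, on $\mathcal D$,

$$\|g_S\|_2\le\|\mathbf W_S^T\ell'(\boldsymbol\varepsilon)\|_2/n+C\|\bar{\mathbf a}\|_n . \tag{11}$$

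The columns of $\mathbf W_S$ are centered. Given a design in $\mathcal D$, the first term on the right therefore has second moment

$$\operatorname{Var}\{\ell'(\varepsilon_1)\}\operatorname{tr}(\mathbf W_S^T\mathbf W_S)/n^2\le B^2Ds/n .$$

On $\mathcal A\cap\mathcal D$, Theorem 1 gives $\|\mathbf W_j\Delta_j\|_n^2\lesssim\|g_S\|_2^2+z^2$, where $z^2\le k\Lambda^2$, and $z=0$ if $P$ is flat. On $\mathcal A\setminus\mathcal D$ we have $\|\mathbf W_j\Delta_j\|_n^2\lesssim K$, which contributes $O(K/n^2)$. The triangle inequality gives (10), and (2) gives the last assertion. □

No signal strength condition on individual coefficients was used. For $\kappa\ge2$, a flat penalty and $K\asymp n^{1/(2t+1)}$, the bound (10) improves to $O(n^{-2t/(2t+1)})$.

**Remark 1** Suppose (5) and (6) hold, and minimize (3) under the extra constraint $\|\gamma-\gamma^*\|_2\le r$. The proof of Theorem 1 applies to the minimizer, because it uses only the direction $-\Delta$. If $G/r$ is small enough, in particular if $\Lambda/r$ is, the extra constraint is inactive. The required stationary point then exists.

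If $\hat\gamma$ always lies in this ball and $r=O(1)$, Lemma 1 shows that removing $\mathbf 1_{\mathcal A}$ from the risk adds only $O(\mathbb P(\mathcal A^c))$ to our bounds.

We turn to the second stage. Let $I_0$ be the support of $\gamma^*$ and let $\delta_n=\sqrt{s\log s/n}$. The signal strength condition in Theorem 3 of AADG is

$$\nu>C_0\delta_n,\qquad \min_{m\in I_0}|\gamma_m^*|\ge\nu+C_0\delta_n, \tag{12}$$

where $m$ runs over individual coordinates.

**Theorem 3** *Suppose Assumptions 1–3 hold, $K^{-2t'}\lesssim\rho_n$, either $P$ is flat or $\Lambda^2\lesssim\rho_n$, and (12) holds with $C_0$ large enough. On $\mathcal A$, outside an event of probability $O(1/n)$, the support of $\Theta(\hat\gamma)$ is $I_0$ and $\|\Theta(\hat\gamma)-\gamma^*\|_2\le C_0\delta_n$. Moreover, the bounds of Theorem 2 hold for $\mathcal R_j(\Theta(\hat\gamma))$.*

*Proof* Here $K\gtrsim K_0$, so $\log s\asymp\log n$ and $\rho_n\lesssim\delta_n^2$. We may write $a_i=T_i-\bar T$, where the $T_i$ are i.i.d. and centered, $\mathbb ET_i^2\lesssim\rho_n$, and $\bar T$ is their average.

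Apply (9) to $\min(T_i^2,1)$ with $x=\log n$, and note that $\mathbb P(\bar T^2>\rho_n)=O(1/n)$. Given a design in $\mathcal D$, Hoeffding's inequality bounds all coordinates of $\mathbf W_S^T\ell'(\boldsymbol\varepsilon)/n$ by $C\sqrt{\log n/n}$ with probability $1-O(1/n)$. By (11) and Theorem 1, on $\mathcal A$ and outside an event of probability $O(1/n)$,

$$\|\bar{\mathbf a}\|_n^2\lesssim\rho_n,\qquad\sum_{j=1}^pd_j\lesssim\delta_n . \tag{13}$$

By (12), thresholding then retains exactly the coordinates in $I_0$. Hence

$$\|\Theta(\hat\gamma)-\gamma^*\|_2=\|\Delta_{I_0}\|_2\le\|\Delta_S\|_2,$$

and the proof of Theorem 2 applies. On the exceptional part of $\mathcal A$ the coefficient error is $O(1)$. The loss there is $O(1)$ on $\mathcal D$ and $O(K)$ off it, and contributes $O(1/n)$. □

This completes the proof for both estimators when $\kappa\ge2$ and $K_0\lesssim K\lesssim K_0\log n$. For larger $K$ we must show that thresholding removes the term $K/n$. We use the classical linearization of M-estimators (Huber 1973) and the matrix Hoeffding inequality (Tropp 2012, Theorem 1.3). The latter states that independent centered symmetric $s\times s$ matrices $H_i$, with $H_i^2\preceq A_i^2$ for fixed symmetric $A_i$, satisfy

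$$\mathbb P\Big(\Big\|\sum H_i\Big\|_{\rm op}\ge x\Big)\le2s\exp\Big(-\frac{x^2}{8\|\sum A_i^2\|_{\rm op}}\Big).$$

**Theorem 4** *Suppose the conditions of Theorem 3 hold with a flat penalty. Assume also that $R\ge2\|\gamma^*\|_1$, that all $p$ marginal densities have a common bound, that $\ell''$ is Lipschitz, and that $b=\mathbb E\ell''(\varepsilon_1)>0$. There are constants $C_1,c_1>0$ such that, if*

$$\lambda\ge C_1\sqrt{\log n/n}\qquad\text{and}\qquad K^2\log n\le c_1n,$$

*then $\mathcal R_j(\Theta(\hat\gamma))=O(\rho_n)$ for $j\in S$.*

*Proof* As in the previous proof, events of probability $O(1/n)$ may be discarded. We work on $\mathcal A$, with (13) and all the events $\mathcal D_j$, $j\le p$, in force. Note that $\sqrt K\delta_n\lesssim\sqrt{c_1}$.

Suppose $d_j>0$ for some $j\notin S$. Setting this block to zero preserves feasibility, so stationarity gives

$$\Lambda-\mu d_j\le P'(d_j)\le\|\nabla_j\mathcal L_n(\hat\gamma)\|_2\le\Lambda/4+BD\sum_ld_l$$

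(compare Takbiri 2026, Proposition 1). Then $\Lambda\lesssim\delta_n$, which is false for large $C_1$. Thus $\Delta_{S^c}=0$. Also $\|\Delta\|_1\le C\sqrt K\delta_n<R/2$ for small $c_1$, so the constraint in (3) is inactive. Since $z=0$,

$$\mathbf W_S^T\ell'(\boldsymbol\varepsilon+\mathbf a-u)=0,\qquad u=\mathbf W_S\Delta_S . \tag{14}$$

Let $w_i^T$ be the rows of $\mathbf W_S$ and let $\Sigma=\mathbf W_S^T\mathbf W_S/n$. Lemma 1 gives $\|w_i\|_2^2\lesssim K$ and $\Sigma\preceq kDI$. Condition (5) and the Lipschitz property of $\ell'$ give $\Sigma\succeq\alpha I/(2B)$. For any design with these properties, define

$$\eta=\frac1{bn}\Sigma^{-1}\mathbf W_S^T\ell'(\boldsymbol\varepsilon),\qquad H=\frac1n\sum_i\{\ell''(\varepsilon_i)-b\}w_iw_i^T .$$

Condition on the design alone. Each $v^T\eta$ is a linear combination of the $\ell'(\varepsilon_i)$ whose weights sum to zero and have squared norm $O(\|v\|_2^2/n)$. Moreover, $\|\sum_i(w_iw_i^T/n)^2\|_{\rm op}\lesssim K/n$. The scalar and matrix Hoeffding inequalities give, with probability $1-O(1/n)$,

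$$\|\eta\|_\infty\lesssim\sqrt{\log n/n},\qquad\max_i|w_i^T\eta|\lesssim\delta_n,\qquad\|H\|_{\rm op}\lesssim\delta_n .$$

Write $\ell'(\varepsilon_i+a_i-u_i)=\ell'(\varepsilon_i)-\ell''(\varepsilon_i)u_i+q_i$, where $|q_i|\lesssim\bar a_i+u_i^2$. With $e=\Delta_S-\eta$, equation (14) becomes

$$b\Sigma e=-H\Delta_S+\mathbf W_S^Tq/n .$$

Since $u_i^2\lesssim\delta_n^2+\sqrt K\|e\|_2|w_i^Te|$, it follows that

$$\|e\|_2\lesssim\delta_n^2+\sqrt{\rho_n}+\sqrt K\|e\|_2^2 .$$

We already know that $\|e\|_2\le\|\Delta_S\|_2+\sqrt s\|\eta\|_\infty\lesssim\delta_n$. For small $c_1$ the last term can therefore be absorbed on the left. As $\delta_n^4\lesssim\log n/n\le\rho_n$, we obtain $\|e\|_2^2\lesssim\rho_n$.

Finally, every coefficient in $I_0$ has modulus at least $x=\sqrt{\log n/n}=K_0^{-t-1/2}$. Applying (7) with $N=\lceil K_0\rceil$ gives $|I_0|\lesssim K_0+x^{-\kappa_0}K_0^{-\kappa_0t'}=2K_0$. Hence

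$$\|\Theta(\hat\gamma)-\gamma^*\|_2^2=\|\Delta_{I_0}\|_2^2\le2|I_0|\,\|\eta\|_\infty^2+2\|e\|_2^2\lesssim\rho_n .$$

Lemma 1 and the truncation bound complete the proof. □

**Remark 2** Flatness and $R\ge2\|\gamma^*\|_1$ are hypotheses of the oracle theorem invoked by AADG, and both of their losses have Lipschitz $\ell''$. The conditions on $b$ and $K$ are implicit in their framework whenever $\mathbb P(\mathcal A)\ge1/2$.

To see this for $b$, let $v\to0$ in (5) along the first coordinate of an active block. This gives $\alpha/2\le n^{-1}\sum_i\ell''(\varepsilon_i+a_i)(\mathbf W_j)_{i1}^2$. The right side tends in probability to $b\operatorname{Var}W_1(X^j)$, so $b>0$.

Next take $v$ of length $r$ along the last coordinate of that block. This gives $\alpha r/2\le2Bn^{-1}\sum_i|(\mathbf W_j)_{iK}|$. The right side has expectation $O(K^{-1/2})$, since the support of $W_K$ has length $O(1/K)$. Thus $r\lesssim K^{-1/2}$. The sample size condition $n\ge Cr^{-2}s\log(Kp)$ of Luo and Gao (2019), printed with $r^2$ in AADG, then yields $K^2\log n\le c_1n$ for large $C$.

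Indices $K$ meeting both bounds of Theorem 4 exist whenever $t'>2t/(2t+1)$. For $\kappa<2$ outside this range, we claim only (10).

## 4 Examples showing that the corrections are needed

Take $p=1$, a periodic basis and a uniform design on $[0,1]$, the design law used in the simulations of AADG. Their Assumption 3 asks for a support strictly inside $[0,1]$. Unless the basis is rescaled to that support, some fine wavelets then vanish at every design point and (5) is impossible. We therefore let the design fill the interval carrying the basis.

Let $\ell$ be the Tukey or Welsh loss. Let $\varepsilon_i=\pm\sigma$ with equal probabilities, where $\sigma$ is so small that $\ell''\ge b_0>0$ on $[-3\sigma,3\sigma]$. Let $t>1/2$ and $K_0\lesssim K\le n^{1/2-c}$ for some $c>0$. We use the components

$$f=W_1\qquad\text{and}\qquad f=\sum_{m\ge0}2^{-m\zeta}W_{2^m},\quad\max(t',1/2)<\zeta<t, \tag{15}$$

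the second only when $\kappa<2$. Both belong to $\mathcal B^t_{\kappa,\omega}$, and for both $\|\mathbf a\|_\infty\to0$.

We first check the hypotheses. Put $K'=\lceil K\log n\rceil$. The empirical Gram matrix of the first $K'$ centered wavelets has Frobenius distance $O_P(K'/\sqrt n)=o_P(1)$ from the identity. This follows by taking second moments and using $\sum_{m\le K'}W_m^2\lesssim K'$.

Choose $r=c'K^{-1/2}$ so that $\|\mathbf Wv\|_\infty\le\sigma$ for $\|v\|_2\le r$. All residuals in this ball lie in $[-3\sigma,3\sigma]$. Hence (5) holds with $\alpha=b_0/2$ and $\tau=1$, with probability tending to one. Take $R=2\sum_m|\beta_{1m}|+c'$, so that the ball is interior to the feasible set.

Unless stated otherwise, use MCP with $\mu<\alpha$ and $\Lambda=1/\log n$. By (11), $\|g\|_2=o_P(r/\log n)$. So (6) holds with probability tending to one, and Remark 1 supplies $\hat\gamma$ with $\mathbb P(\mathcal A)\to1$. Set $\nu=2C_0\delta_n$.

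**Example 1** (Inhomogeneous components) Take $\kappa<2$, the second function in (15), and $K\asymp K_0$. The nonzero coordinates of $\gamma^*$ are at least $K^{-\zeta}$, while $\delta_n\asymp K^{-t}$. Thus (12) holds. Some index $2^m$ lies in $(K,2K]$, so with probability tending to one,

$$\inf_v\|\mathbf f_1^o-\mathbf Wv\|_n\ge\tfrac12(2K)^{-\zeta}-O_P(K'^{-\zeta}).$$

Every estimator in the span of the $K$ wavelets, however tuned, has risk at least of order $K^{-2\zeta}$. This is not $O(\rho_n)$.

**Example 2** (Large truncation index) Take $f=W_1$, so that $\mathbf a=0$ and (12) holds. Since $\nabla\mathcal L_n(\hat\gamma)=0$, we have $\|g\|_2\lesssim\|\mathbf W\Delta\|_n$ on $\mathcal A\cap\mathcal D$. Given the design, $n\|g\|_2^2/\ell'(\sigma)^2$ has mean $\operatorname{tr}\Sigma$ and variance at most $2\operatorname{tr}\Sigma^2$. It therefore equals $K(1+o_P(1))$. Thus $\mathcal R_1(\hat\gamma)\gtrsim K/n$, which is $O(\rho_n)$ only if $K\lesssim K_0\log n$.

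**Example 3** (Penalty that is not flat) Take $f=W_1$, $K\asymp K_0$, and the group Lasso with $\Lambda=r/\log n$. Hoeffding's inequality gives $\|g\|_\infty=o_P(\lambda)$, so again $\mathbb P(\mathcal A)\to1$, and $\|g\|_2=o_P(\Lambda)$.

Stationarity reads $\nabla\mathcal L_n(\hat\gamma)=-\Lambda\hat\gamma/\|\hat\gamma\|_2$. The gradient is Lipschitz on $\mathcal D$, so $\|\Delta\|_2\gtrsim\Lambda$ with probability tending to one. Let $y$ be the first coordinate of $\hat\gamma$. Since $\langle\hat\gamma/\|\hat\gamma\|_2,\Delta\rangle\ge y-1$, condition (5) gives

$$\tfrac\alpha2\|\Delta\|_2^2\le\|g\|_2\|\Delta\|_2+\Lambda(1-y).$$

Hence $1-y\gtrsim\Lambda$. With or without thresholding, the risk is at least of order $\Lambda^2\asymp1/(K\log^2n)$, which is not $O(\rho_n)$.

## 5 Conclusions

On the event where the local curvature and tuning conditions hold, inequality (8) bounds the estimation error by the score and the penalty slope on the active groups. A variance computation then gives the corrected risk bound of AADG without an oracle theorem. Under the conditions of Theorem 4, one linearization extends the rate of the thresholded estimator to larger bases and to $\kappa<2$.

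As in AADG, restricted strong convexity is a hypothesis, and we have verified it only for the examples of Sect. 4. We have not addressed whether a given algorithm reaches the region where it holds. By Remark 2, that region necessarily shrinks as $K$ grows.

## References

Amato, U., Antoniadis, A., De Feis, I., Gijbels, I.: Wavelet-based robust estimation and variable selection in nonparametric additive models. Stat. Comput. **32**, 11 (2022)

Donoho, D.L., Johnstone, I.M.: Minimax estimation via wavelet shrinkage. Ann. Stat. **26**(3), 879–921 (1998)

Feng, L., Zhang, C.H.: Sorted concave penalized regression. Ann. Stat. **47**(6), 3069–3098 (2019)

Härdle, W., Kerkyacharian, G., Picard, D., Tsybakov, A.: Wavelets, Approximation, and Statistical Applications. Lecture Notes in Statistics, vol. 129. Springer, New York (1998)

Huber, P.J.: Robust regression: asymptotics, conjectures and Monte Carlo. Ann. Stat. **1**(5), 799–821 (1973)

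Loh, P.L.: Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. Ann. Stat. **45**(2), 866–896 (2017)

Loh, P.L., Wainwright, M.J.: Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. J. Mach. Learn. Res. **16**, 559–616 (2015)

Loh, P.L., Wainwright, M.J.: Support recovery without incoherence: a case for nonconvex regularization. Ann. Stat. **45**(6), 2455–2482 (2017)

Luo, B., Gao, X.: A high-dimensional M-estimator framework for bi-level variable selection. arXiv:1911.11646 (2019)

Takbiri, R.: Demixing sparse signals from nonlinear observations using generalized non-convex regularization. arXiv:2607.10618 (2026)

Tropp, J.A.: User-friendly tail bounds for sums of random matrices. Found. Comput. Math. **12**(4), 389–434 (2012)

Wang, Z., Liu, H., Zhang, T.: Optimal computational and statistical rates of convergence for sparse nonconvex learning problems. Ann. Stat. **42**(6), 2164–2201 (2014)

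Zhang, C.H., Zhang, T.: A general theory of concave regularization for high-dimensional sparse estimation problems. Stat. Sci. **27**(4), 576–593 (2012)
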